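# None or Too Many: Smooth Markov Equilibria of Learning Games with Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two or more players choose scalar actions and learn about a binary parameter from a public signal with finitely many values. For a single decision maker, a smooth myopic policy survives a small increase in the discount factor. We show that this generically fails in games with nondegenerate payoff externalities. For generic rewards, at every discount factor, no regular pure Markov equilibrium has value functions whose smoothness near certainty exceeds a threshold set by the signals. For symmetric binary signals the threshold is the Hölder exponent $1/2$, and it is sharp. For any smaller exponent, such equilibria exist and form an infinite dimensional set, provided that the stage game is nondegenerate, myopic updating is monotone, signals are accurate enough, and players are impatient enough. We also consider deterministic games with a scalar state. Near a nondegenerate smooth equilibrium with a globally stable steady state, every feasible stationary plan is the steady state of an infinite dimensional family of $C^\infty$ equilibria.

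**Keywords**: Bayesian learning, Markov perfect equilibrium, dynamic games, genericity, indeterminacy.

# 1 Introduction

Most economic experimentation is done by several agents at once. Competing firms discover demand together, and what one of them does affects both the profits and the information of the others. Such situations are usually studied through Markov equilibria that depend smoothly on the common belief. It is natural to expect that, at least for impatient players, there is exactly one of these near the myopic equilibrium.

For one player the expectation is borne out. Loertscher and McLennan (2012) give conditions under which the value function is $C^2$ on the closed simplex of beliefs, and varies continuously in that sense with the discount factor near zero. This is how they pass from myopic learning traps to rational ones. Smooth dependence of actions on beliefs is also the central hypothesis of the incomplete learning theorem of Kaji et al. (2026). This paper asks what becomes of the perturbation result in a game.

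The answer turns on the failure of the envelope theorem. A player's value today depends to first order on her rivals' actions, and these depend on the *slopes* of tomorrow's value functions. Thus the equilibrium conditions are a differential equation with shifted arguments, and the discount factor multiplies its highest derivative.

Suppose that the value functions are sufficiently smooth at the belief that is certain of the first parameter. The equation then determines them, up to finitely many degrees of freedom, progressively from that end of the simplex. The same is true at the other end, and generically the two determinations conflict. If less smoothness is required at the ends, oscillating solutions become admissible, and the value functions can be chosen almost freely in the middle.

For symmetric binary signals the dividing line is a square root. A single decision maker's value is Lipschitz in her belief, so a doubt of size $\varepsilon$ changes it by $O(\varepsilon)$. In the games of Theorem 3 the corresponding bound on values and their slopes generically fails for every power of $\varepsilon$ above $1/2$, however small the positive discount factor.

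With finitely many states and actions, Markov equilibria are generically finite in number (Haller and Lagunoff (2000), Doraszelski and Escobar (2010)). With smooth transition densities and weak interaction, Lipschitz equilibria exist (Horst (2005)). Neither result applies to beliefs driven by finitely many outcomes.

Nonexistence is known in particular models. The closest precedent is Kohlberg's (1976) bequest game without a differentiable stationary equilibrium. See also Chatterjee and Eyigungor (2016), Levy (2013), and Levy and McLennan (2015). Our nonexistence result is generic, and holds arbitrarily close to a static game with a unique regular equilibrium.

Multiplicity is known for differential games (Tsutsui and Mino (1990)) and for discontinuous strategies in discrete time (Krusell and Smith (2003)). Differentiability is often imposed in order to remove it (Judd (2004), Klein et al. (2008)), although Karp (2005) observed that the Euler equation does not determine the steady state. We construct the many smooth equilibria that this observation leaves room for.

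Section 2 presents the model and the first main result, on generic nonexistence. Section 3 verifies its hypotheses in several cases, and Section 4 proves it. Section 5 solves a linear equation. Section 6 uses this to prove the second main result, on existence and multiplicity, and combines the two in the third. Section 7 treats deterministic games, and Section 8 concludes.

# 2 The Model

There are $N\ge2$ players. Player $i$ chooses $a_i$ from a compact interval $A_i$. Let $A=\prod_iA_i$ and $\partial_i=\partial/\partial a_i$.

The parameter is $\theta\in\{0,1\}$. After each period everyone sees the action profile $a$ and an outcome $y$ in a finite set $Y$ with at least two elements. The probabilities $q_\theta(y|a)$ are positive and $C^\infty$ in $a$.

The common belief that $\theta=1$ is $\omega$. We mostly use the log odds $x=\ln(\omega/(1-\omega))$, and write functions of $\omega$ as functions of $x$ without comment. Outcome $y$ moves $x$ to $x+h_y(a)$ and has probability $p_y(x,a)$, where
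$$h_y(a)=\ln\frac{q_1(y|a)}{q_0(y|a)},\qquad p_y(x,a)=(1-\omega)q_0(y|a)+\omega q_1(y|a).$$

The rewards are an element $u$ of $\mathcal U=C^\infty([0,1]\times A,\mathbb R^N)$, which has its usual complete metrizable topology. Expectations of rewards that depend on actions and outcomes lie in the closed subspace $\mathcal U_0$ of functions affine in $\omega$. A property is *generic* if it holds outside a countable union of closed nowhere dense sets.

Given a discount factor $\delta\in(0,1)$ and a bounded $V:\mathbb R\to\mathbb R^N$, let
$$Q(x,a)=u(x,a)+\delta\sum_yp_y(x,a)V(x+h_y(a)).$$
A pair $(\pi,V)$ with $\pi:\mathbb R\to A$ is an *equilibrium* if, for all $x$, $\pi(x)$ is a Nash equilibrium of $Q(x,\cdot)$ with payoff $V(x)$. By the one shot deviation principle these are the pure stationary Markov perfect equilibria. If $V$ is $C^1$ and $\pi(x)$ is interior, then
$$V(x)=Q(x,\pi(x)),\qquad \partial_iQ_i(x,\pi(x))=0\quad(i=1,\dots,N).\tag{1}$$

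An equilibrium has *order* $r>0$ if:

- $\pi$ is continuous, and $V$ is $C^1$ with a bounded Lipschitz derivative;
- there is a polynomial $P_0$ of degree less than $r$ such that $V(x)-P_0(e^x)$ and its derivative are $O(e^{rx})$ as $x\to-\infty$;
- there is a polynomial $P_1$ of degree less than $r$ such that $V(x)-P_1(e^{-x})$ and its derivative are $O(e^{-rx})$ as $x\to\infty$.

If $\pi$ is continuous and $V$ is a $C^r$ function of $\omega\in[0,1]$ for an integer $r\ge2$, the equilibrium has order $r$. For $r\le1$ the polynomials are constants, and $r$ is a Hölder exponent at the two certain beliefs. Order $r$ implies every smaller order.

An interior action profile is *$r$-informative* if $y\mapsto h_y$ has a unique maximizer $\bar y$ and a unique minimizer $\underline y$ there, and for every $i$
$$\begin{aligned}q_0(\bar y)|\partial_ih_{\bar y}|e^{rh_{\bar y}}&>\sum_{y\ne\bar y}q_0(y)|\partial_ih_y|e^{rh_y},\\ q_1(\underline y)|\partial_ih_{\underline y}|e^{-rh_{\underline y}}&>\sum_{y\ne\underline y}q_1(y)|\partial_ih_y|e^{-rh_y}.\end{aligned}\tag{2}$$
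These profiles form an open set $A^r$, on which $h_{\underline y}<0<h_{\bar y}$. Suppose that on some compact set the two extreme outcomes are unique, and each player has a nonzero marginal effect on both of their likelihood ratios. Then (2) holds on that set for all large $r$. Neither $u$ nor $\delta$ appears in (2).

The *externality matrix* $E(x)$ has entries $\partial_jQ_i(x,\pi(x))$. An equilibrium of order $r$ is *regular* if:

(R1) The closure of $\pi(\mathbb R)$ is contained in $A^r$.

(R2) $E(x)$ is invertible, with inverse bounded in $x$.

(R3) There are a unit vector $\nu$ and $c>0$ such that $\partial_1Q_1(x,a+t\nu)-\partial_1Q_1(x,a)\le-ct$ whenever $t\ge0$ and both $a$ and $a+t\nu$ are at distance less than $c$ from $\pi(x)$.

A uniform strict second order condition for player 1 implies (R3). The diagonal of $E$ is zero, so (R2) is impossible with one player. With two players it says that each cares about the other's action at the margin.

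Finally, $\pi$ is *responsive* if there are $\eta>0$ and an interval $J$ of length less than $2\eta$ with two properties. First, $\max_yh_y\ge\eta$ and $\min_yh_y\le-\eta$ on $\pi(\mathbb R)$. Second, $\pi$ takes a value outside the closure of $\pi(\mathbb R\setminus J)$. This holds for all policies uniformly close to a continuous injection of $[0,1]$ into $A^r$.

The first main result is proved in Section 4.

**Theorem 1.** *Fix $q$ and $r>0$. For generic $u\in\mathcal U$ there is no $\delta\in(0,1)$ at which the game has a regular equilibrium of order $r$. For generic $u\in\mathcal U_0$ there is no $\delta\in(0,1)$ at which it has a responsive regular equilibrium of order $r$.*

**Remark:** With more than two parameters, each edge of the simplex is invariant under updating. Restriction of rewards to an edge is a continuous linear surjection, hence an open map, so it pulls generic sets back to generic sets. Theorem 1 therefore applies on every edge. Its hypotheses on an edge do not exclude a learning trap in the interior of the simplex.

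# 3 Computation and Examples

Regularity is a condition on an equilibrium. In this section we derive it from conditions on the game.

We say that $u$ satisfies the *standard conditions* if:

- $\partial_i^2u_i<0$ everywhere, for each $i$;
- for each $\omega\in[0,1]$ the stage game has a unique Nash equilibrium $\pi_0(\omega)$, which is interior;
- the matrices $(\partial_j\partial_iu_i)$ and $E_0=(\partial_ju_i)$ are nonsingular at $(\omega,\pi_0(\omega))$.

These conditions define an open set of rewards, and they imply that $\pi_0$ is $C^\infty$.

**Lemma 1.** *Under the standard conditions, equilibrium policies converge uniformly to $\pi_0$ as $\delta\to0$.*

*Proof.* Since $\sup|V|\le\sup|u|/(1-\delta)$, no player can gain more than $O(\delta)$ in the stage game by deviating from $\pi(x)$. The claim follows from the compactness of $[0,1]\times A$ and the uniqueness of $\pi_0$. □

**Corollary 1.** *Generic $u$, in $\mathcal U$ or in $\mathcal U_0$, has the following property. Suppose that the standard conditions hold and that $\pi_0$ is injective with values in $A^r$. Then for each $M$, and all sufficiently small $\delta>0$, there is no equilibrium of order $r$ in which $V'$ and its Lipschitz constant are bounded by $M$.*

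*Proof.* Lemma 1 gives (R1) and responsiveness. The $a$-gradient of $Q-u$ and its Lipschitz constant are $O(\delta)$, which gives (R2) and (R3). Apply Theorem 1. □

When $r=2$ this says that the conclusion of Theorem 2 of Loertscher and McLennan (2012) generically fails for these games.

No bound on $V'$ is needed when signals are *aggregative*, meaning that $q$ depends only on $\sum_ia_i$.

**Lemma 2.** *Let signals be aggregative, and consider an equilibrium of order $r$ that satisfies (R1). Suppose that on the closure of the graph of $\pi$ in $[0,1]\times A$ the matrix $(\partial_ju_i-\partial_iu_i)$ is nonsingular and $\partial_1^2u_1<\partial_1\partial_2u_1$. Then the equilibrium is regular.*

*Proof.* The function $Q_i-u_i$ depends on $a$ only through the sum. Hence (1) gives $E_{ij}=\partial_ju_i-\partial_iu_i$. Also $\partial_1(Q_1-u_1)$ is constant in the direction $(1,-1,0,\dots,0)$, so (R3) holds in that direction. □

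Signals are *symmetric* if $Y=\{+,-\}$ and
$$q_1(+|a)=q_0(-|a)=\frac{e^{h(a)}}{1+e^{h(a)}},\qquad h(a)=H+\zeta\Big(\sum_ia_i\Big)>0,$$
where $\zeta$ is $C^\infty$ and $\zeta'$ never vanishes. The constant $H$ measures accuracy. Here $h_\pm=\pm h$ and
$$p_\pm=\frac{\cosh((x\pm h)/2)}{2\cosh(x/2)\cosh(h/2)}.\tag{3}$$
Both inequalities in (2) reduce to $e^{rh}>e^{(1-r)h}$. Thus every interior profile is $r$-informative when $r>1/2$.

For example, take a Cournot duopoly with $u_i=a_i(m(\omega)-a_1-a_2)$, where $m$ is positive, affine and increasing. Let the accuracy of a symmetric market signal depend on total output. The realized price can be a function of the signal and output with the required expectation, so that profits reveal nothing further. Each firm's myopic output is $m(\omega)/3$. If this is interior, the standard conditions hold and $\pi_0$ is injective. The two conditions on $u$ in Lemma 2 hold wherever the expected price is positive.

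# 4 Bounds on Covering Numbers

Let $A_M$ be the compact set of points at distance at least $1/M$ from the complement of $A^r$. A triple $(\delta,\pi,V)$ is *$M$-bounded* if:

- $\delta\in[1/M,1-1/M]$, and $\pi$ is continuous with values in $A_M$;
- $|V|$, $|V'|$ and the Lipschitz constant of $V'$ are at most $M$;
- $V$ has the two expansions in the definition of order $r$, on $x\le0$ and $x\ge0$ respectively, with coefficients and implied constants at most $M$.

The next result says that the equilibrium conditions *outside a short interval* already confine the value functions to a finite dimensional set. The counting argument adapts the idea used to bound the dimension of invariant sets of delay equations (Mallet-Paret (1976)).

**Proposition 1.** *Fix $u$, $M$ and an interval $J=(z_0-\eta,z_0+\eta)$. There are $c_0>0$ and $d<\infty$ with the following property. Let $\mathcal S$ be a set of $M$-bounded triples whose policies are uniformly within $c_0$ of each other. Suppose that each has $h_{\bar y}\ge\eta$ and $h_{\underline y}\le-\eta$ along its policy, and satisfies (1) and $|E(x)^{-1}|\le M$ for all $x\notin J$. Then, for small $\varepsilon$, $\mathcal S$ can be divided into at most $\varepsilon^{-d}$ sets, within each of which $\delta$, $V$ and $V'$ vary by at most $\varepsilon$, uniformly in $x$.*

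*Proof.* Constants depend only on $q,r,u,M$ and $J$. We use the maximum norm on values. Exchanging the two parameters reverses the $x$ axis, so it suffices to treat $(-\infty,z_0]$.

Take two triples, marking the second with tildes. Put $w=V-\tilde V$, $\Delta=|\delta-\tilde\delta|$ and $z_y=x+h_y(\pi(x))$. For $x\notin J$ the first equation of (1) gives
$$w(x)=[Q-\tilde Q](x,\pi(x))+\big[\tilde Q(x,\pi(x))-\tilde Q(x,\tilde\pi(x))\big].$$
The $a$-gradient of $\tilde Q$ is Lipschitz and $|\tilde E^{-1}|\le M$. So if $c_0$ is small,
$$|\pi(x)-\tilde\pi(x)|\le C\Big(|w(x)|+\sum_y|w(z_y)|+\Delta\Big).$$
Subtracting the first order conditions in the same way, and using this bound, we find that
$$\Big|\sum_yp_y\,\partial_ih_y\,w_i'(z_y)\Big|\le C\Big(|w(x)|+\sum_y|w(z_y)|+\Delta\Big),$$
where the coefficients are evaluated at $(x,\pi(x))$.

By the intermediate value theorem each $z\le z_0$ equals $z_{\bar y}$ for some $x$. Necessarily $x\le z_0-\eta$, so $x\notin J$. Let
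$$d_y=h_{\bar y}-h_y,\qquad b_y=\frac{p_y|\partial_ih_y|}{p_{\bar y}|\partial_ih_{\bar y}|}.$$
For $y\ne\bar y$ the $b_y$ are bounded, and the $d_y$ lie in a fixed interval $[\underline d,\bar d]$ with $\underline d>0$. We obtain
$$|w_i'(z)|\le\sum_{y\ne\bar y}b_y|w_i'(z-d_y)|+C\Big(\sup_{[z-\bar d,z]}|w|+\Delta\Big).\tag{4}$$
Now $p_y\to q_0(y)$ as $x\to-\infty$. By (2) and the compactness of $A_M$ there are $r'\in(0,r)$, $\lambda\in(0,1)$ and $z_1<z_0$ such that $\sum_{y\ne\bar y}b_ye^{-r'd_y}\le\lambda$ whenever $z\le z_1$.

Given a small $\varepsilon$, define $t_0$ by $e^{rt_0}=\varepsilon$. Divide $\mathcal S$ into $\varepsilon^{-O(1)}$ classes within which $\delta$ and the coefficients of $P_0$ vary by at most $\varepsilon$. Within a class, $|w|+|w'|\le C\varepsilon$ on $(-\infty,t_0]$.

Define a weight $\psi$ by $\psi(t_0)=\varepsilon$, with $\ln\psi$ having slope $r'$ to the left of $z_1-\underline d$ and a larger constant slope to the right. If the second slope is large enough, then
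$$\sum_{y\ne\bar y}b_y\psi(z-d_y)\le\lambda\psi(z)\quad(z\le z_0),\qquad\psi(z_0)\le C\varepsilon^{1-r'/r}.$$

Let $t_j=\min\{t_0+j\mu,z_0\}$ for a small $\mu>0$. Suppose that two members of a class satisfy $|w(t_j)|\le\psi(t_j)$ for all $j\le n$. Let $m$ be the supremum of $|w'|/\psi$ on $[t_0-\bar d,t_{n+1}]$. On this interval $|w|\le(C+\mu m)\psi$, so (4) gives
$$m\le C+(\lambda+C\mu)m.$$
Fix $\mu$, independently of $\varepsilon$, so that $\lambda+C\mu<1$. Then $|w|+|w'|\le C\psi$ on $[t_0,t_{n+1}]$.

Now subdivide the classes successively for $j=0,1,\dots$, according to which cube of a grid of side $\psi(t_j)$ contains $V(t_j)$. The last estimate shows that each step multiplies the number of classes by a bounded factor. There are $O(\ln(1/\varepsilon))$ steps, so we end with $\varepsilon^{-O(1)}$ classes. Within each of them $|w|+|w'|\le C\varepsilon^{1-r'/r}$ on $(-\infty,z_0]$. Renaming $\varepsilon$ completes the proof. □

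*Proof of Theorem 1.* Let $\mathcal F\subset\mathcal U$ be the set of games with an $M$-bounded solution of (1) that satisfies $|E^{-1}|\le M$, and (R3) with $c=1/M$. Take $J=(-\eta,\eta)$, where $\eta>0$ is a lower bound for $h_{\bar y}$ and $-h_{\underline y}$ on $A_M$.

In the case of $\mathcal U_0$ we instead fix rational $z_0$, $\eta>0$, $\varrho>0$ and $b\in\mathbb R^N$, and let $J=(z_0-\eta,z_0+\eta)$. To the definition of $\mathcal F$ we add the requirements that $h_{\bar y}\ge\eta$ and $h_{\underline y}\le-\eta$ along $\pi$, and that
$$|\pi-b|\ge2\varrho\ \text{ outside }J,\qquad\min_{\bar J}|\pi-b|\le\varrho.$$
Here distance is Euclidean. In both cases countably many such sets $\mathcal F$ cover the games in question, so it suffices to show that each is closed and has empty interior.

Apply the implicit function theorem to the first equation of (1). It shows that $\pi$ is $C^1$, with
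$$\pi'=E^{-1}(V'-\partial_xQ)=O(e^{-\min(r,1)|x|}).$$
The same bound holds for $V'$. By the Arzelà–Ascoli theorem, the admissible triples of a compact set of games are precompact for uniform convergence of $(\delta,\pi,V,V')$. All the defining conditions pass to limits, so $\mathcal F$ is closed.

Suppose that $u$ is interior to $\mathcal F$. Take $c_0$ and $d$ from Proposition 1, and an integer $D>d$. We choose smooth scalar functions $\varphi_1,\dots,\varphi_D$ with disjoint supports as follows.

- In $\mathcal U$ they are functions of $x$ supported in $J$, each equal to one on some interval.
- In $\mathcal U_0$ they are functions of $|a-b|$ supported in $(\varrho,2\varrho)$, each equal to one on some interval.

In either case the graph of an admissible policy avoids their supports outside $J$. For each $j$ it also passes through the middle of the region where $\varphi_j=1$.

For all $\tau$ in a small closed cube in $(\mathbb R^N)^D$, the game $u+\sum_j\tau_j\varphi_j$ has an admissible triple. Divide these triples into finitely many families, within each of which the policies are uniformly within $c_1$ of each other. Take $c_1$ much smaller than $c_0$, $1/M$ and the widths of the regions just mentioned. Each family then has points $x_1,\dots,x_D$ such that, for all its members, $\varphi_j(x_j,\cdot)=1$ within $2c_1$ of $\pi(x_j)$.

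Proposition 1 applies to each family, with the unperturbed rewards $u$. Consider one of the $\varepsilon^{-d}$ resulting sets. Fix a member $(\delta,\pi,V)$, and form $Q$ from it using $u$. Every other member, say with policy $\tilde\pi$ and perturbation $\tilde\tau$, satisfies
$$\partial_1Q_1(x_j,\tilde\pi(x_j))=O(\varepsilon),\qquad\tilde\tau_j=V(x_j)-Q(x_j,\tilde\pi(x_j))+O(\varepsilon).$$
The function $\partial_1Q_1(x_j,\cdot)$ is Lipschitz, and by (R3) it is strongly monotone in one direction. The first equation therefore confines $\tilde\pi(x_j)$ to $O(\varepsilon^{1-N})$ balls of radius $\varepsilon$. The second then confines $\tilde\tau_j$ to as many balls of radius $O(\varepsilon)$.

Consequently a cube of dimension $ND$ is covered by $O(\varepsilon^{-d-(N-1)D})$ balls of radius $O(\varepsilon)$. Its volume is $O(\varepsilon^{D-d})$, which tends to zero. This is a contradiction. □

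# 5 Weighted Spaces

This section constructs an approximate right inverse for the linearized equilibrium conditions, when signals are symmetric. Low frequencies are handled by backward induction, and high frequencies by solving for the value at the more extreme posterior. If signals are accurate, both methods work on a wide common band of frequencies. The price is a small loss in the rate of decay.

Let $W^k$ denote the Sobolev space with $k$ square integrable derivatives. Let $X^k_\sigma$ be the Hilbert space with norm given by
$$\|w\|_{k,\sigma}^2=\sum_{j\le k}\int e^{2\sigma|x|}|w^{(j)}(x)|^2dx.$$
We use three standard facts. The derivatives of order below $k$ of an element of $X^k_\sigma$ are $O(e^{-\sigma|x|})$. For $k\ge1$, multiplication is bounded from $X^k_\sigma\times X^k_\sigma$ to $X^k_{2\sigma}$. On bounded sets, for $k\ge1$, weak convergence is the same as locally uniform convergence.

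Fix $k\ge2$ and
$$\tfrac14\le r<r_0<r_1<r_2<\gamma<\tfrac12 .$$
In particular $\gamma<2r$. We first take $H$ large and then $\delta$ small. Constants $C$ and $c$ depend on neither, while $C_H$ and $c_H$ may depend on $H$. The symbols $o(1)$ and $O(\delta^\infty)$ refer to $\delta\to0$ with $H$ fixed, and the latter means $O(\delta^n)$ for every $n$.

Let a scalar $\zeta_*$ and $N\times N$ matrices $B,Z_+,Z_-$ be $C^\infty$ functions of $\omega\in[0,1]$ and of $\delta$ near zero. Assume that at $\delta=0$ the functions $\zeta_*$ and $B$ are independent of $H$, $B$ is invertible, and $|d\zeta_*/dx|<1$. Put $h_*=H+\zeta_*$, and evaluate $p_\pm$ in (3) at $h=h_*(x)$.

For $\rho\in[r,r_0]$ and a scalar function $g$ with $\|g\|_{k+1,\rho}\le\delta$, define the diffeomorphisms $G_\pm(x)=x\pm(h_*+g)(x)$ and the operator
$$L_gw=Bw+\delta\sum_\pm\big(\pm p_\pm\,w'\circ G_\pm+Z_\pm\,w\circ G_\pm\big).$$

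**Proposition 2.** *If $H$ is large and $\delta>0$ is small, there are $\rho\in[r,r_0]$ and linear maps $S_g:X^k_\gamma\to X^{k+1}_\rho$ such that:*

*(a) $\|S_g\|\le C_H/\delta$, and $\|f-L_gS_gf\|_{k,\gamma}\le\frac12\|f\|_{k,\gamma}$.*

*(b) The restrictions of the functions $S_gf$ to $[-1,1]$, for all $g$ and $\|f\|_{k,\gamma}\le1$, lie in a compact subset of $W^{k+1}([-1,1])$.*

*(c) $(g,f)\mapsto S_gf$ is weakly continuous on bounded sets.*

*Proof.* **Step 1: weights.** By (3), $p_\pm\le Ce^{(|G_\pm(x)|-|x|-H)/2}$, and the derivatives of $p_\pm$ are bounded by $Cp_\pm$. For $0\le\sigma\le1/2$ it follows that
$$p_\pm(x)e^{\sigma|x|}\le Ce^{-\sigma H}e^{\sigma|G_\pm(x)|},\qquad\|p_\pm\,w\circ G_\pm\|_{k,\sigma}\le Ce^{-\sigma H}\|w\|_{k,\sigma}.\tag{5}$$
Suppose that $w$ is supported where $\mp x\ge0$. Then $|G_\pm(x)|-|x|=-H+O(1)$ at all relevant points, and the factor $e^{-\sigma H}$ improves to $e^{-(1-\sigma)H}$.

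**Step 2: the choice of $\rho$.** Let $L^+$ be the constant coefficient operator obtained by setting $g=0$ and $\omega=1$. On exponentials $e^{\lambda x}$ it acts by the matrix
$$\hat L(\lambda)=B+\delta\sum_\pm(\pm p_\pm\lambda+Z_\pm)e^{\pm\lambda h_*},\qquad p_-=1-p_+=\frac1{1+e^{h_*}}.$$
In the strip $-r_0\le\operatorname{Re}\lambda\le-r$ we have $|p_+e^{\lambda h_*}-p_-e^{-\lambda h_*}|\ge ce^{-r_0H}$. Hence $|\hat L^{-1}|\le C$ in the part of the strip where $\delta|\operatorname{Im}\lambda|\ge e^{r_1H}$.

The rest of the strip is covered by at most $C_H/\delta$ unit discs, with centres $-\frac12+in$ for integers $n$ satisfying $\delta|n|\le2e^{r_1H}$. At each centre $|\hat L-B|\le Ce^{(r_1-1/2)H}+o(1)$, so $|\det\hat L|\ge c$. On the concentric disc of radius 4 we have $|\det\hat L|\le C_H$.

Jensen's formula bounds the number of zeros in the concentric disc of radius 2 by some $n_H$. Divide out these zeros, and apply the maximum principle and Harnack's inequality to the logarithm of the modulus of the quotient. On the unit disc this gives
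$$|\det\hat L(\lambda)|\ge c_H\min\{1,\operatorname{dist}(\lambda,\text{these zeros})\}^{n_H}.$$
There are at most $C_H/\delta$ zeros altogether. So we can choose $\rho\in[r,r_0]$ such that the line $\operatorname{Re}\lambda=-\rho$ is at distance at least $c_H\delta$ from all of them. On that line
$$|\hat L^{-1}|\le C_H\delta^{-n_H}.\tag{6}$$
We arrange the same bound at the same time for the operator $L^-$ given by $\omega=0$, after reflecting $x$.

**Step 3: filters.** Let $\kappa$ be a real Schwartz function whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. Multiply $\varepsilon^{-1}\kappa(t/\varepsilon)$ by a fixed cutoff that is supported in $[-1,1]$ and equals one near zero. Normalize the product to have integral one, and call it $\kappa_\varepsilon$. These modifications, and all their derivatives, are $O(\varepsilon^\infty)$ in $L^1$.

Put $K_\varepsilon w(x)=\int\kappa_\varepsilon(t)w(x+t)\,dt$. In each of our norms,
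$$\|K_\varepsilon w\|+\varepsilon\|(K_\varepsilon w)'\|\le C\|w\|,\qquad w-K_\varepsilon w=(I_\varepsilon w)',\quad\|I_\varepsilon w\|\le C\varepsilon\|w\|.$$
Here $I_\varepsilon w(x)=-\int\kappa_\varepsilon(t)\int_0^tw(x+s)\,ds\,dt$.

Let $\varepsilon_1=\delta e^{-r_1H}$, $\varepsilon_2=\delta e^{-r_2H}$ and $\Lambda=\ln(\varepsilon_1/(2\varepsilon_2))$. Note that $\Lambda\ge cH$. Define
$$K=\frac1\Lambda\int_{\varepsilon_2}^{\varepsilon_1/2}K_\varepsilon\,\frac{d\varepsilon}\varepsilon ,$$
and let $\bar\kappa$ be its kernel. Without the modifications, $(1-K)K_{\varepsilon_1}$ would be zero. Therefore it maps $X^k_\rho$ to every $X^j_\rho$ with norm $O(\delta^\infty)$.

The unmodified kernels satisfy $(t\kappa_\varepsilon)'=-\varepsilon\,\partial\kappa_\varepsilon/\partial\varepsilon$. Integrating this in $\varepsilon$ gives
$$\int\big(|(t\bar\kappa)'|+|t\bar\kappa|\big)\,dt\le C/H+o(1).\tag{7}$$

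**Step 4: solving outward.** Let $\chi_++\chi_-=1$ be a smooth partition of unity, with $\chi_\pm$ supported where $\pm x\ge-1$. On that support $p_\pm\ge c$. For $\phi\in X^k_\rho$ put $F=I_{\varepsilon_1}\phi$ and
$$T\phi=\frac1\delta\sum_\pm\pm\Big(\frac{\chi_\pm(1\pm h_*')F}{p_\pm}\Big)\circ G_\pm^{-1}.$$
The two summands are supported where $\pm x\ge H-C$. Also
$$\|T\phi\|_{k,\rho}\le Ce^{(\rho-r_1)H}\|\phi\|_{k,\rho},\qquad\|\delta(T\phi)'\|_{k,\rho}\le Ce^{\rho H}\|\phi\|_{k,\rho}.\tag{8}$$

Expand $\delta\sum_\pm\pm p_\pm(T\phi)'\circ G_\pm$. The two terms with matching signs add up to $F'=\phi-K_{\varepsilon_1}\phi$, with an error of norm $o(1)\|\phi\|_{k,\rho}$. By the improved form of (5), the other two have norm at most $Ce^{-(1-2\rho)H}\|\phi\|_{k,\rho}$. The remaining terms of $L_gT\phi$ are small by (8).

Hence $L_gT+K_{\varepsilon_1}$ is within $1/2$ of the identity on $X^k_\rho$. Given $f\in X^k_\gamma$, its Neumann series yields $\phi$ and $w=T\phi$ with
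$$\|\phi\|_{k,\rho}\le2\|f\|_{k,\gamma},\qquad L_gw=f-K_{\varepsilon_1}\phi .$$

**Step 5: a commutator.** We claim that
$$\|KL_gw-L_gKw\|_{k,\gamma}\le(C/H+o(1))\|f\|_{k,\gamma}.\tag{9}$$

Let $G$ be either of $G_\pm$, so that $G'\ge c$ and $|G'-1|+|G''|\le Ce^{-\rho|x|}$. For $s\in[0,1]$ and $|t|\le1$ put
$$\xi=(1-s)(G(x)+t)+sG(x+t).$$
Then $\partial_s\xi/\partial_t\xi=t\beta$, where $|\beta|+|\partial_t\beta|\le Ce^{-\rho|x|}$. For a smooth function $z$, differentiation in $s$ and integration by parts in $t$ give
$$K(z\circ G)(x)-(Kz)(G(x))=-\int_0^1\!\!\int\partial_t(t\bar\kappa\beta)\,z(\xi)\,dt\,ds.$$
For fixed $s$ and $t$, the map $x\mapsto\xi$ has derivative at least $c$ and stays within $C$ of $G$. Minkowski's inequality, (5) and (7) therefore show that
$$\big\|p_\pm\big[K(z\circ G_\pm)-(Kz)\circ G_\pm\big]\big\|_{0,2\rho}\le(C/H+o(1))e^{-\rho H}\|z\|_{0,\rho}.\tag{10}$$
By density this holds for all $z\in X^0_\rho$.

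The derivatives of order at most $k$ of $p_\pm\,w'\circ G_\pm$ are sums of terms $b\cdot w^{(j)}\circ G_\pm$ with $1\le j\le k+1$. Each coefficient $b$ satisfies $|b|\le Cp_\pm$. It is also a smooth function of $\omega$ plus a term bounded by $C_H\delta e^{-\rho|x|}$, so
$$|b(x+t)-b(x)|\le C_H(|t|+\delta)e^{-\rho|x|}.$$
Thus the commutator of $K$ with multiplication by $b$ maps $X^0_\rho$ to $X^0_{2\rho}$ with norm $o(1)$.

Since $K$ commutes with differentiation and $2\rho>\gamma$, (8) and (10) now give (9) for the first order part of $L_g$. The same two estimates show that the terms involving $B$ and $\delta Z_\pm$ contribute $o(1)\|f\|_{k,\gamma}$.

**Step 6: assembly.** Put $v_1=(1-K)w+B^{-1}Kf$ and $e=(1-K)K_{\varepsilon_1}\phi$. Then
$$L_gv_1=f-e+(KL_g-L_gK)w+(L_g-B)B^{-1}Kf .$$
By (5) with $\sigma=\gamma$, the last term has $X^k_\gamma$ norm at most $(Ce^{(r_2-\gamma)H}+o(1))\|f\|_{k,\gamma}$.

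It remains to remove $e$, which is very small but decays only at rate $\rho$. Normalize $\|f\|_{k,\gamma}=1$. By Step 3, $e$ is $O(\delta^\infty)$ in every $X^j_\rho$. By (6) and Plancherel's theorem, the equations $L^\pm w_\pm=\chi_\pm e$ have solutions for which $\exp(\pm\rho x)w_\pm$ is $O(\delta^\infty)$ in every $W^j$. Set
$$v_2=\sum_\pm\chi_\pm(x\pm2)\,w_\pm .$$
Outside a bounded interval, $L_gv_2-e$ equals $(L_g-L^\pm)w_\pm$ on the corresponding side. The coefficients and shifts of $L_g$ approach those of $L^\pm$ at rate $\rho$. The mean value theorem, using one additional derivative of $w_\pm$, shows that $L_gv_2-e$ is $O(\delta^\infty)$ in $X^k_\gamma$.

Let $S_gf=v_1+v_2$. The estimates above give (a). Since $w$ vanishes on $[-2,2]$, the restriction of $S_gf$ to $[-1,1]$ is $B^{-1}Kf+v_2$. For fixed $\delta$ this is bounded in $W^{k+2}([-1,1])$, which gives (b).

Finally, $S_gf$ is built from fixed bounded linear maps, compositions with $G_\pm$ and their inverses, and a uniformly convergent series. Each of these operations takes bounded, locally uniformly convergent sequences to sequences of the same kind. This gives (c). □

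# 6 Perturbation Methods

The second main result shows that there is room for very many equilibria below the threshold.

**Theorem 2.** *Let $u$ satisfy the standard conditions and let signals be symmetric. Suppose that myopic updating is monotone, in the sense that*
$$\Big|\frac d{dx}\zeta\Big(\sum_i\pi_{0,i}(x)\Big)\Big|<1\quad\text{for all }x.$$
*For every $r\in(0,1/2)$ and $k\ge2$ there is $H_0$, which can be taken constant on a neighborhood of $u$, with the following property. For each $H\ge H_0$ and all sufficiently small $\delta>0$, the game has equilibria of order $r$ in which $\pi$ and $V$ are $C^k$ on $\mathbb R$.*

*The set of these equilibria is infinite dimensional. Precisely, there is a closed subspace of finite codimension in $W^{k+1}([-1,1])$ such that the orthogonal projections onto it of the functions $V|_{[-1,1]}$ cover a nonempty open subset of it.*

*Proof.* We may assume that $r\ge1/4$. We use the conventions of Section 5.

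We begin with an approximate solution. Let $V^0$ be affine in $\omega$, and equal to $u(\omega,\pi_0(\omega))/(1-\delta)$ at $\omega=0,1$. Given $V^n$, solve the first order conditions near $\pi_0$ with continuation value $V^n$, and let $V^{n+1}$ be the resulting payoff.

By the implicit function theorem, each $V^n$ is $C^\infty$ in $\omega\in[0,1]$ and in $\delta$ near zero. The continuation value enters with a factor $\delta$, so by induction $V^{n+1}-V^n$ is $O(\delta^n)$ together with all its $\omega$ derivatives. At $\omega=0,1$ the belief cannot move, and there this difference vanishes. Let $V_*=V^5$.

We look for $V=V_*+v$. For the moment, regard the value of $v$ at $x$, its values $v_\pm$ at the two posteriors, and its slopes $v'_\pm$ there as independent variables. The value equation is
$$V_*(x)+v=u(x,a)+\delta\sum_\pm p_\pm(x,a)\big[V_*(x\pm h(a))+v_\pm\big].\tag{11}$$
Since $E_0$ is nonsingular, it determines $a$ near $\pi_0$ as a smooth function of $(\omega,\delta,v,v_\pm)$. Let $a_*$ be the solution when $v=v_\pm=0$, and let $h_*=h(a_*)$.

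Substitute the solution of (11) into the first order conditions, after dividing them by $\zeta'$. Their left hand sides become
$$\frac{\partial_iu_i}{\zeta'}+\delta\sum_\pm\Big(\frac{\partial p_\pm}{\partial h}\big[V_{*,i}(x\pm h)+v_{\pm,i}\big]\pm p_\pm\big[V_{*,i}'(x\pm h)+v'_{\pm,i}\big]\Big).\tag{12}$$
This is a smooth function of $(\omega,\delta,v,v_\pm,v_\pm')$, and we expand it in the last three arguments. Its constant term $f_0$ is $O(\delta^5)$ and vanishes at $\omega=0,1$, so $\|f_0\|_{k,\gamma}\le C_H\delta^5$. Its linear term has the form
$$Bv+\delta\sum_\pm(\pm p_\pm v'_\pm+Z_\pm v_\pm).$$
At $\delta=0$ we have $B=(\zeta')^{-1}(\partial_j\partial_iu_i)E_0^{-1}$. Thus the hypotheses of Section 5 hold, and we take $\rho$ and $S_g$ from Proposition 2. The required size of $H$ depends only on finitely many bounds that are locally uniform in $u$.

Now let $v$ be a function with $\|v\|_{k+1,\rho}\le\delta^2$, and put $v_\pm=v(x\pm h(a))$ in (11). Because $\delta v'$ is small, there is still a unique nearby solution $a=\pi_v(x)$, and it is $C^k$.

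Differentiate (11) repeatedly. The highest derivative of $\pi_v$ always has an invertible coefficient, the derivatives of $v$ of order $k+1$ enter linearly, and all lower derivatives are bounded. Subtracting the same equations for $v=0$ gives
$$\|\pi_v-a_*\|_{k+1,\rho}\le C_H\|v\|_{k+1,\rho}.$$
Hence $g=h(\pi_v)-h_*$ satisfies $\|g\|_{k+1,\rho}\le\delta$. With $v_\pm=v\circ G_\pm$ and $v'_\pm=v'\circ G_\pm$, the vanishing of (12) is the equation
$$f_0+L_gv+R(v)=0,\qquad\|R(v)\|_{k,\gamma}\le C_H\|v\|_{k+1,\rho}^2.\tag{13}$$
The bound holds because the Taylor remainder $R$ is quadratic and $2\rho>\gamma$. In this way the nonlinearity repays the decay lost in Proposition 2.

Let $\Pi$ be restriction to $[-1,1]$, followed by orthogonal projection onto a closed subspace $\mathcal Z$ of finite codimension in $W^{k+1}([-1,1])$. By Proposition 2(b) we can choose $\mathcal Z$ so that $\|\Pi S_gf\|\le\delta^5$ for all $g$ and all $\|f\|_{k,\gamma}\le1$. Let $\operatorname{Ext}$ be a fixed bounded linear operator that extends functions on $[-1,1]$ to functions supported in $[-2,2]$.

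Fix any $z\in\mathcal Z$ with $\|z\|\le\delta^5$. On the set
$$\{(f,v):\|f\|_{k,\gamma}\le\delta^4,\ \|v\|_{k+1,\rho}\le\delta^{5/2}\}$$
consider the map $(f,v)\mapsto(\hat f,\hat v)$ given by
$$\hat v=S_gf+\operatorname{Ext}(z-\Pi S_gf),\qquad\hat f=f-L_g\hat v-f_0-R(v),$$
where $g$ is determined by $v$ as above. Proposition 2(a) and (13) give
$$\|\hat v\|_{k+1,\rho}\le C_H\delta^3,\qquad\|\hat f\|_{k,\gamma}\le\tfrac12\delta^4+C_H\delta^5 .$$
So for small $\delta$ the map takes this convex, weakly compact set into itself.

The map is weakly continuous. This follows from Proposition 2(c), and from the fact that locally uniform convergence of $v$ and $v'$ implies that of $\pi_v$ and $R(v)$. The Schauder–Tychonoff theorem gives a fixed point. There (13) holds and $\Pi v=z$.

The pair $(\pi_v,V_*+v)$ therefore satisfies (1). The first two derivatives of $V_*+v$ are bounded independently of $\delta$, so each $Q_i$ is strictly concave in $a_i$ when $\delta$ is small. Hence the pair is an equilibrium. It has order $r$ because $\rho\ge r$. Since $z$ was an arbitrary point of a ball in $\mathcal Z$, the proof is complete. □

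The third main result has no regularity hypothesis on the equilibrium.

**Theorem 3.** *Fix symmetric signals. Generic $u$, in $\mathcal U$ or in $\mathcal U_0$, has the following property. If the standard conditions hold, $\pi_0$ is injective, and $\partial_1^2u_1<\partial_1\partial_2u_1$ along $\pi_0$, then for all sufficiently small $\delta>0$ there is no equilibrium of order greater than $1/2$. In particular, no equilibrium has a continuous policy and value functions that are $C^2$ on $[0,1]$.*

*The exponent is sharp. For each $r\in(0,1/2)$ there are symmetric signals and a nonempty open set of rewards satisfying these hypotheses, for each of which the equilibria of order $r$ form an infinite dimensional set at every sufficiently small $\delta>0$.*

*Proof.* Intersect the generic sets of Theorem 1 over rational $r>1/2$. Along $\pi_0$ we have $(\partial_ju_i-\partial_iu_i)=E_0$. By Lemmas 1 and 2, when $\delta$ is small every equilibrium of order greater than $1/2$ is regular and responsive. Hence there is none.

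For the second assertion, take the duopoly of Section 3 with $\zeta'$ small and nonzero, and apply Theorem 2 on a neighborhood of it. □

# 7 Stable Steady States

The same reading of the equilibrium conditions applies to games without learning: the value equations determine the actions, and the first order conditions determine the slopes. When the state is drawn to a steady state, this produces multiplicity even among $C^\infty$ equilibria, at any discount factor. The linear prototype is the equation studied by Kato and McLeod (1971).

Let the state $x$ now lie in a compact interval $\Omega$. Let the rewards $u$ and the transition $\Gamma:\Omega\times A\to\Omega$ be $C^\infty$, and put $Q(x,a)=u(x,a)+\delta V(\Gamma(x,a))$. A pair $(\hat x,\hat a)$ is a *stationary plan* if $\Gamma(\hat x,\hat a)=\hat x$.

A $C^\infty$ equilibrium $(\pi,V)$ is *nondegenerate and stable* if:

- at every state each $\pi_i(x)$ is interior and is the unique best response, $\partial_i^2Q_i<0$ there, and $(\partial_j\partial_iQ_i)$ is nonsingular there;
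- the map $G(x)=\Gamma(x,\pi(x))$ has an interior fixed point $x^*$ that attracts all of $\Omega$, with $0<|G'(x^*)|<1$;
- at $(x^*,\pi(x^*))$ the matrix $E$ is nonsingular and each $\partial_i\Gamma$ is nonzero.

**Theorem 4.** *Let $\delta\in(0,1)$, and let $(\pi,V)$ be a nondegenerate and stable equilibrium. Fix any $C^\infty$ neighborhood of it. Every stationary plan sufficiently close to $(x^*,\pi(x^*))$ is the globally attracting steady state of an infinite dimensional family of $C^\infty$ equilibria in that neighborhood. Within this family, the derivative of the value function can be changed on a fixed interval by any sufficiently small smooth function supported there.*

*Proof.* Take $x^*=0$. Let $v:\Omega\to\mathbb R^N$ have small supremum and small Lipschitz constant. Since $E$ is nonsingular, the contraction principle shows that for $x$ near zero the equation
$$(V+v)(x)=u(x,a)+\delta(V+v)(\Gamma(x,a))$$
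has a unique solution $a=\pi_v(x)$ near $\pi(x)$. The difference $\pi_v-\pi$ has small Lipschitz norm, and $\pi_v$ is a Lipschitz function of $v$ in the supremum norm.

As $G'(0)\ne0$, the map $G_v(x)=\Gamma(x,\pi_v(x))$ has a Lipschitz inverse on a fixed neighborhood of zero. There define
$$\Psi_i(v)(z)=-\frac{\partial_iu_i}{\delta\,\partial_i\Gamma}(x,\pi_v(x))-V_i'(z),\qquad x=G_v^{-1}(z).$$
The first order conditions at $x$ say that $v'(z)=\Psi(v)(z)$. We have $\Psi(0)=0$ and $\sup|\Psi(v)-\Psi(\tilde v)|\le C\sup|v-\tilde v|$.

Choose $|G'(0)|<\mu<\mu'<1$. Choose $I=[-\ell,\ell]$ so short that $\Psi$ is defined on it, $4C\ell<1$, and $G(I)\subset(-\mu\ell,\mu\ell)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-\mu\ell,\mu\ell]$ and supported in $(-\mu'\ell,\mu'\ell)$.

Given a nearby stationary plan $(\hat x,\hat a)$ and a small smooth $\xi$ supported in $[\mu'\ell,\ell]$, consider
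$$v(z)=\frac{u(\hat x,\hat a)}{1-\delta}-V(\hat x)+\int_{\hat x}^z\big(\chi\Psi(v)+\xi\big).\tag{14}$$
The term before the integral tends to zero as the plan approaches the original steady state. For small $\varepsilon$ and sufficiently small data, the right hand side preserves the set where $\sup|v|\le\varepsilon$ and $v$ has Lipschitz constant at most $(C+1)\varepsilon$. It is a contraction there in the supremum norm. So (14) has a solution, which tends to zero with the data.

If $v$ is small in $C^j$, so is $\Psi(v)$, and then (14) makes $v$ small in $C^{j+1}$. Thus $v$ is $C^\infty$, and tends to zero in that topology.

Since $G_v(I)\subset[-\mu\ell,\mu\ell]$, the pair $(\pi_v,V+v)$ satisfies (1) on $I$. The value $v(\hat x)$ was chosen so that $\pi_v(\hat x)=\hat a$. Also $v'=\xi$ on $[\mu'\ell,\ell]$.

We extend the solution by backward induction. For a smooth $U$ near $V$, the first order conditions with continuation value $U$ have a unique solution near $\pi$. By the first nondegeneracy condition it is a Nash equilibrium at each state. Let $\mathcal BU$ be its payoff. Then $\mathcal BV=V$, $\mathcal B$ is continuous at $V$ in the $C^\infty$ topology, and $\mathcal BU(x)$ depends only on the values of $U$ near $G(x)$.

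Some iterate $G^n$ maps $\Omega$ into the interior of $I$. So there are compact sets $I_0\subset I$ and $I_1,\dots,I_n=\Omega$ such that each $I_j$ is a neighborhood in $\Omega$ of $G(I_{j+1})$. Put $U^j=\mathcal B^j(V+v)$ for $j\le n+1$, taking the data small enough for all of these to be near $V$.

All the $U^j$ agree on $I$, and by induction $U^{j+1}=U^j$ on $I_j$. Therefore $U^n$ is a fixed point of $\mathcal B$, and is the value function of an equilibrium. Its law of motion is $C^1$ close to $G$ and fixes $\hat x$, so $\hat x$ attracts all of $\Omega$. □

For example, consider the public good game with $u_i=x-a_i^2/2$ and $\Gamma=\lambda x+a_1+a_2$, where $0<\lambda<1$. It has the constant equilibrium $a_i=\delta/(1-\delta\lambda)$, which is nondegenerate and stable when it is interior. Theorem 4 shows that slightly larger contributions can also be sustained forever by $C^\infty$ Markov strategies.

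# 8 Concluding Remarks

In the games studied here, smoothness does not select an equilibrium. In learning games, too much of it generically leaves no regular equilibrium, and slightly less can leave an infinite dimensional set. Near a stable steady state, even $C^\infty$ strategies leave the long run outcome undetermined.

Small numerical residuals need not reveal this. The functions $V^n$ in Section 6 are smooth on the closed simplex and satisfy the equilibrium conditions up to $O(\delta^n)$, for every $n$. They do so even in games for which Theorem 3 excludes an exact smooth solution.

Several cases remain open. The nonexistence results use smoothness near certainty, and say nothing about discontinuous or mixed equilibria. Theorem 2 requires accurate signals, and we do not know whether continuous equilibria exist when signals are weak. With purely informational externalities, $E$ degenerates at the ends of the simplex, so our arguments do not apply. Finally, (R1) excludes an uninformative action on the edge under study. A learning trap there would be another point from which the equation can be solved outward, and its effect on the set of equilibria has yet to be determined.
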